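# Optimal Error Bounds for TD(λ) from Low-Dimensional Matrices

Claude

*Autonomous unpublished manuscript*

We consider the projected multistep equation solved by TD(λ), for a linear mapping of norm at most $\beta$, where $\lambda\beta<1$. The tight error bound of Yu and Bertsekas involves a matrix that they estimate by simulation only when $\lambda=0$. For $\lambda>0$, we determine the best bound that can be formed from $\beta$ and the exact values of the matrices that they do estimate. It is the infimum, over one scalar, of the spectral radius of a small matrix. For every feasible value of these data we construct a problem that attains the bound, and finite Markov chains that approach both the data and the bound. The result extends to any number of forward moments.

For on-policy evaluation with discount factor $\alpha$, these data determine the tight bias-to-distance ratio within a factor $(1+\lambda\alpha)/(1-\lambda\alpha)$, and in general no better. Moments involving backward paths of length $h$ reduce the factor to $(1-(\lambda\alpha)^{2h})^{-1/2}$. No procedure that sees only the features along a trajectory and along such paths can guarantee a smaller factor.

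*Key words:* projected linear equations; temporal difference methods; error bounds; lower bounds; matrix completion

*MSC subject classification:* Primary: 90C40; secondary: 15A60, 47A57

## 1. Introduction

Given an $n\times n$ matrix $T$ and a vector $g\in\Re^n$, suppose that $x^*$ solves $x=g+Tx$. For $\lambda\in(0,1)$, the TD(λ) method approximates $x^*$ by the solution $\bar x$ of

$$x=\Pi(Ax+b),\qquad A=(1-\lambda)T(I-\lambda T)^{-1},\qquad b=(I-\lambda T)^{-1}g. \tag{1}$$

Here $\Pi$ is the projection, in a weighted Euclidean norm $\|\cdot\|_\xi$, on the range $S$ of an $n\times k$ matrix $\Phi$. We assume that a number $\beta>0$ is known such that

$$\|T\|_\xi\le\beta,\qquad \nu:=\lambda\beta<1. \tag{2}$$

The case $\beta\ge1$ is allowed. Write $\Xi=\operatorname{diag}(\xi)$, and denote adjoints by $\Phi^*=\Phi'\Xi$ and $T^*=\Xi^{-1}T'\Xi$. We normalize the basis so that $\Phi^*\Phi=I$. With $k,\lambda,\beta$ fixed, we call any such triple $(T,\xi,\Phi)$, of any dimension $n$, a *problem*.

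The principal example is policy evaluation. A *Markov problem* with parameters $\alpha,\rho\in(0,1]$ has $T=\alpha P$, where $P$ is an irreducible stochastic matrix, and $\xi$ is a positive probability vector with $\rho\,\xi'P\le\xi'$. Jensen's inequality lets us take $\beta=\alpha/\sqrt\rho$. When $\rho=1$, the distribution $\xi$ is invariant and we call the problem *on-policy*. The case $\rho<1$ is the exploration scheme of Yu and Bertsekas [13, §4.1.1].

Define the $k\times k$ matrices

$$M=\Phi^*A\Phi,\qquad R=\Phi^*AA^*\Phi,\qquad M_0=\Phi^*T\Phi,\qquad R_0=\Phi^*TT^*\Phi .$$

Whenever we refer to $\bar x$ or to a bound on its error, we assume that $F=(I-M)^{-1}$ exists. With $\sigma$ denoting the spectral radius, Yu and Bertsekas [13, Theorem 2.2 and Remark 2.3] proved that

$$\|x^*-\bar x\|_\xi\le\sqrt{1+\gamma^2}\,\|x^*-\Pi x^*\|_\xi,\qquad \gamma^2=\sigma\big(F(R-MM')F'\big), \tag{3}$$

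and that no smaller constant works for every $g$. Thus $\gamma$ is the tight bias-to-distance ratio.

The obstacle to using (3) is the matrix $R$. Forward simulation gives $M$ and $M_0$. Sampling two predecessors of a state gives $R_0$, as shown in [13, §5]. The analogous procedure for $R$ would involve backward paths of unbounded length, and an efficient method is left open there. We ask how good a bound can be obtained without $R$.

The earlier bounds that avoid $R$ rely on the estimate $\|A\|_\xi\le\beta_\lambda:=(1-\lambda)\beta/(1-\nu)$. They include the contraction bound of Tsitsiklis and Van Roy [12] and the computable form of [13, Theorem 2.1]. The sharpest that we know is the bound of Mou, Pananjady, and Wainwright [7], which for (1) reads

$$\gamma^2\le\sigma\big(F(\beta_\lambda^2I-MM')F'\big). \tag{4}$$

They also prove corresponding lower bounds for estimating $x^*$ from independent observations. Mou et al. [8] study TD(λ) with Markovian data, with a view to choosing $\lambda$. Scherrer [10] interprets (3) through oblique projections, and Amortila, Jiang, and Szepesvári [2] study the approximation factors achievable off-policy. The lower bounds of [2, 7] concern the accuracy of an estimator of $x^*$. Ours concern what can be certified about the given approximation $\bar x$.

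For each of several sets of data, we find the best bound at every feasible value of those data. In the on-policy case we also find exactly how much the best bound can overestimate $\gamma$:

| Data | Best bound | Worst-case ratio to $\gamma$ |
|---|---|---|
| $M$, or the entire law of features and costs along a trajectory (on-policy) | Proposition 4.1 | unbounded |
| $M,M_0,R_0$ | Theorems 2.1 and 2.2 | $(1+\nu)/(1-\nu)$ |
| These, and any number of forward moments | Proposition 3.1 | $(1+\nu)/(1-\nu)$ |
| Moments involving backward paths of length $h$ | Proposition 3.3 | $(1-\nu^{2h})^{-1/2}$ |

Already the first of these bounds improves (4), with no additional data.

Our tools are classical. The positivity criterion of Lemma 2.1 is of Nevanlinna–Pick type (Agler and McCarthy [1]). The reduction to one scalar parallels Petersen's treatment of norm-bounded uncertainty [9]. Extremal models with prescribed covariances are studied in stochastic realization theory (Lindquist and Picci [6]), and moment bounds for functions of symmetric matrices in Golub and Meurant [4].

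Section 2 contains the main theorems, and §3 treats larger sets of data. We specialize to policy evaluation in §4 and discuss computation in §5.

## 2. Main results

We state the theorems here, prove them in §2.1, and compare them with earlier bounds in §2.2. The symbol $\preceq$ denotes the semidefinite order, $\dagger$ the pseudoinverse, and $e$ the vector of ones. Put

$$\kappa=1-\nu^2,\qquad J=(1-\lambda)I+\lambda M,\qquad Q=R_0-M_0M_0',\qquad \Delta=\beta^2I-R_0,$$

$$Y=\beta^2J'-M_0M',\qquad Z=\beta^2JJ'-MM'.$$

For $\tau\in[0,\kappa)$, define

$$H(\tau)=\frac{Z-\tau\,Y'(Q+\tau\Delta)^\dagger Y}{\kappa-\tau}. \tag{5}$$

**Theorem 2.1.** *Every problem satisfies $R-MM'\preceq H(\tau)$ for all $\tau\in[0,\kappa)$. Consequently,*

$$\|x^*-\bar x\|_\xi\le\sqrt{1+\Gamma^2}\,\|x^*-\Pi x^*\|_\xi,\qquad\text{where }\ \Gamma^2=\inf_{0\le\tau<\kappa}\sigma\big(FH(\tau)F'\big). \tag{6}$$

The bound (4) uses only the norm of $A$. Theorem 2.1 uses instead the identity $A=((1-\lambda)I+\lambda A)T$, which ties the unknown part of $A$ to the known part of $T$. The next theorem shows that this exhausts the information in the data.

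**Theorem 2.2.** *Consider a problem for which $I-M$ is invertible, and let $\Gamma$ be given by (6).*

*(a) There is a problem of dimension $n+1$ that has the same $M,M_0,R_0$ and has $\gamma=\Gamma$.*

*(b) If $\beta=\alpha/\sqrt\rho$, there is a sequence of Markov problems with parameters $\alpha,\rho$ along which $M,M_0,R_0$ converge to the given matrices and $\gamma$ converges to $\Gamma$.*

*(c) Suppose that the given problem is on-policy, that $P$ has positive entries, and that $S$ is orthogonal to $e$. Then the problems in (b) can be chosen to have these three properties and exactly the given $M,M_0,R_0$.*

By (a), no function of $M,M_0,R_0$ that bounds $\gamma$ for all problems is smaller than $\Gamma$ at any feasible point. By (b), this remains true for functions required to be valid only on Markov problems, provided they are upper semicontinuous. That is a natural requirement when the matrices are estimated, and $\Gamma$ satisfies it (§5). In the setting of (c), no continuity is needed.

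### 2.1. Proofs of theorems

Choose a $\xi$-orthonormal basis of $\Re^n$ that begins with the columns of $\Phi$. In these coordinates the norm is the ordinary Euclidean norm, adjoints are transposes, and $\Phi'=[I\ \ 0]$. Write

$$T=\begin{bmatrix}M_0&L_0\\T_{21}&T_{22}\end{bmatrix},\qquad \Phi'A=[M\ \ L].$$

Then $Q=L_0L_0'$ and $R-MM'=LL'$. Since $I-\lambda T$ is invertible, a $k\times n$ matrix $\Omega$ satisfies

$$\Omega=\Phi'A\quad\Longleftrightarrow\quad\big((1-\lambda)\Phi'+\lambda\Omega\big)T=\Omega. \tag{7}$$

We use two known facts.

- **Douglas's lemma** [3]. If $E_1,E_2$ have the same size and $E_2E_2'\preceq c^2E_1E_1'$, then $\hat T=E_1^\dagger E_2$ satisfies $E_1\hat T=E_2$ and $\|\hat T\|\le c$.
- **Yuan's lemma** [14]. If two quadratic forms on a finite-dimensional real space satisfy $\max\{p_1,p_2\}\ge0$ everywhere, then some convex combination of them is positive semidefinite.

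The first lemma identifies the matrices $L$ that are consistent with the data.

**Lemma 2.1.** *Fix $M,M_0,L_0$, and let $\hat L$ have the same size as $L_0$. There is a matrix $\hat T$ with $\|\hat T\|\le\beta$, $\Phi'\hat T=[M_0\ L_0]$, and $\Phi'\hat A=[M\ \hat L]$ if and only if*

$$\mathcal P(\hat L):=\begin{bmatrix}\Delta&Y-L_0\hat L'\\Y'-\hat LL_0'&Z-\kappa\hat L\hat L'\end{bmatrix}\succeq0. \tag{8}$$

*Proof.* By (7), the two conditions on rows say that $E_1\hat T=E_2$, where

$$E_1=E_1(\hat L)=\begin{bmatrix}I&0\\J&\lambda\hat L\end{bmatrix},\qquad E_2=\begin{bmatrix}M_0&L_0\\M&\hat L\end{bmatrix}.$$

Multiplying out gives $\mathcal P(\hat L)=\beta^2E_1E_1'-E_2E_2'$. If $\hat T$ exists, this equals $E_1(\beta^2I-\hat T\hat T')E_1'\succeq0$. The converse is Douglas's lemma. □

*Proof of Theorem 2.1.* By Lemma 2.1, $\mathcal P(L)\succeq0$. Its lower right block gives the claim for $\tau=0$. Let $\tau>0$, and let $X$ be any $k\times k$ matrix. Multiplying $\mathcal P(L)$ by $[-X'\ \ I]$ on the left and by its transpose on the right gives

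$$\kappa LL'\preceq Z-X'Y-Y'X+X'\Delta X+X'L_0L'+LL_0'X.$$

The sum of the last two terms is at most $\tau LL'+X'QX/\tau$. Hence

$$(\kappa-\tau)LL'\preceq Z-X'Y-Y'X+X'(Q/\tau+\Delta)X. \tag{9}$$

The choice $X=(Q/\tau+\Delta)^\dagger Y$ gives $LL'\preceq H(\tau)$. Now (6) follows from (3). □

We prove attainment for a more general objective, which will be needed in §3.

**Lemma 2.2.** *Consider any problem, an $l\times k$ matrix $V$, and an $l\times l$ matrix $G\succeq0$. There is a problem of dimension $n+1$ with the same $M,M_0,R_0$ whose matrix $\hat L$ satisfies*

$$\sigma(G+V\hat L\hat L'V')=\inf_{0\le\tau<\kappa}\sigma\big(G+VH(\tau)V'\big). \tag{10}$$

*Proof.* Append a zero row and a zero column to $T$. The data are unchanged, and $L_0$ now has a nonzero null vector $f_0$. Factor

$$\mathcal P(L)=\begin{bmatrix}N_0\\N\end{bmatrix}\begin{bmatrix}N_0\\N\end{bmatrix}',$$

so that

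$$N_0N_0'=\Delta,\qquad L_0L'+N_0N'=Y,\qquad \kappa LL'+NN'=Z. \tag{11}$$

On the linear space $\mathcal L=\{(z,f,v):L_0f+N_0v=YV'z\}$, define

$$p_2=\kappa\|f\|^2+\|v\|^2-z'VZV'z.$$

Let $\theta$ be the maximum of $z'Gz+\|f\|^2$ over the points of $\mathcal L$ with $\|z\|=1$ and $p_2\le0$. This set is compact, and by (11) it contains $(z,L'V'z,N'V'z)$ for every unit vector $z$. At a maximizer we have $p_2=0$. Otherwise, adding to $f$ a small multiple of $f_0$, with a suitable sign, would increase the objective.

We first show that the right side of (10) is at most $\theta$. Fix $\theta'>\theta$ and put

$$p_1=\theta'\|z\|^2-z'Gz-\|f\|^2.$$

At a nonzero point of $\mathcal L$ with $p_2\le0$ we have $z\ne0$, and therefore $p_1>0$. Thus $\max\{p_1,p_2\}$ has a positive minimum on the unit sphere of $\mathcal L$. Subtract a small multiple of the squared norm from both forms and apply Yuan's lemma. It follows that a convex combination of $p_1$ and $p_2$ is positive definite. Since definiteness is an open condition, $p_1+cp_2$ is positive definite for some $c>0$.

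Evaluating at $(0,f_0,0)$ shows that $c\kappa>1$, so $\tau=\kappa-1/c$ lies in $(0,\kappa)$. We have

$$p_1+cp_2=\theta'\|z\|^2-z'Gz-c\,z'VZV'z+c\big(\tau\|f\|^2+\|v\|^2\big).$$

For fixed $z$, the formula for the minimum norm solution of a consistent linear system shows that the minimum of $\tau\|f\|^2+\|v\|^2$ on $\mathcal L$ is $z'VY'(Q/\tau+\Delta)^\dagger YV'z$. Hence $G+VH(\tau)V'\preceq\theta'I$. Letting $\theta'\downarrow\theta$ proves the claim.

We next construct a problem for which the left side of (10) is at least $\theta$. Let $(z,f,v)$ be a maximizer, and put

$$u=V'z,\qquad \mathcal J=[L_0/\sqrt\kappa\ \ N_0],\qquad \mathcal X=\begin{bmatrix}\sqrt\kappa L'\\N'\end{bmatrix},\qquad w=\begin{bmatrix}\sqrt\kappa f\\v\end{bmatrix}.$$

By (11), $\mathcal J\mathcal X=Y$ and $\mathcal X'\mathcal X=Z$. Thus $\mathcal Jw=\mathcal J\mathcal Xu$, and $p_2=0$ gives $\|w\|=\|\mathcal Xu\|$. Let $O$ be the reflection in the hyperplane orthogonal to $w-\mathcal Xu$, or the identity if that vector is zero. Then $O\mathcal Xu=w$ and $\mathcal JO=\mathcal J$. Define $\hat L,\hat N$ by

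$$\begin{bmatrix}\sqrt\kappa\hat L'\\\hat N'\end{bmatrix}=O\mathcal X.$$

The pair $(\hat L,\hat N)$ again satisfies (11), so $\mathcal P(\hat L)\succeq0$. Lemma 2.1 supplies a problem with the given data and this $\hat L$. Since $\hat L'V'z=f$, the left side of (10) is at least $z'Gz+\|f\|^2=\theta$.

Finally, Theorem 2.1 applied to the new problem shows that the left side of (10) is at most the right side. □

It remains to pass from matrices to Markov chains. The next lemma is a finite-state version of second quantization, by which a contraction induces a Markov operator on a Gaussian space (Janson [5, Chapter 4]). Here we return to the original weighted coordinates.

**Lemma 2.3.** *Let $K$ be a $d\times d$ matrix with $\|K\|<1$. There are a finite stochastic matrix $P$ with positive entries and invariant distribution $\xi$, and a matrix $U$ with $d$ columns, such that*

$$U^*U=I,\qquad \xi'U=0,\qquad P^*U=UK'.$$

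*Proof.* Write $K=(1-\epsilon)K_1$ with $\epsilon\in(0,1)$ and $\|K_1\|\le1$. In a singular value decomposition of $K_1'$, replace each singular value by a random sign having that mean. This gives a random orthogonal matrix $O$ with $\mathbb EO=K_1'$.

Let the row vector $y$ be uniform on the sphere of radius $\sqrt d$ in $\Re^d$ and independent of $O$, and put $y^-=yO$. Then $y^-$ is also uniform, $\mathbb Ey=0$, $\mathbb E[y'y]=I$, and $\mathbb E[y^-\mid y]=yK_1'$.

Partition the sphere, up to a null set, into finitely many cells of diameter at most $\delta$ and of positive probabilities $\xi_i$. Let

$$(P_1)_{ij}=\Pr(y\in\text{cell }j\mid y^-\in\text{cell }i),$$

and let row $i$ of $U_1$ be the centroid of cell $i$. Then $\xi'P_1=\xi'$ and $\xi'U_1=0$. Row $j$ of $P_1^*U_1$ is the expected centroid of the cell of $y^-$, given that $y$ lies in cell $j$. So each row of $P_1^*U_1-U_1K_1'$ has norm at most $\delta$. Also, $U_1^*U_1\to I$ as $\delta\to0$.

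For small $\delta$, put $U=U_1(U_1^*U_1)^{-1/2}$ and $D=P_1^*U-UK_1'$. The rows of $U$ are uniformly bounded, the rows of $D$ tend to zero uniformly, and $\xi'U=\xi'D=0$. Define

$$P=(1-\epsilon)(P_1-UD^*)+\epsilon\,e\xi'.$$

Then $Pe=e$ and $\xi'P=\xi'$. The $(i,j)$ entry of $UD^*$ is $o(1)\xi_j$, uniformly in $i$ and $j$, so $P$ has positive entries for small $\delta$. Finally,

$$U^*P=(1-\epsilon)(U^*P_1-D^*)=KU^*. \qquad\square$$

By the *moments* of a problem we mean the inner products among the columns of $A^*\Phi$ and of $(T^*)^j\Phi$, $j\ge0$. They include the entries of $M,R,M_0,R_0$.

**Lemma 2.4.** *Let $\beta=\alpha/\sqrt\rho$. The moments of any problem are limits of the moments of a sequence of Markov problems with parameters $\alpha,\rho$. If $\rho=1$ and $\|T\|_\xi<\beta$, they are exactly the moments of an on-policy problem in which $P$ has positive entries and $S$ is orthogonal to $e$.*

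*Proof.* Express the given $T$ in orthonormal coordinates. The moments are continuous in $T$, so after a small rescaling we may assume $\|T\|<\beta$. Apply Lemma 2.3 with $K=T/\beta$. If $\rho=1$, take the first $k$ columns of $U$ as features. Since $(\alpha P)^*U=UT'$ and $U^*U=I$, all moments are reproduced.

Let $\rho<1$. Let $\Sigma$ be the transition matrix of the cycle $j\mapsto j+1$ on $\{0,\dots,r\}$, and let $\eta$ be the probability vector with $\eta_j\propto\rho^j$. Then $\rho\,\eta'\Sigma\le\eta'$. The vector with entries $o_j=((r+1)\eta_j)^{-1/2}$ has unit $\eta$-norm. The vectors $\Sigma^*o$ and $\rho^{-1/2}o$ agree except at $j=0$, and

$$\|\Sigma^*o-\rho^{-1/2}o\|_\eta\le(\rho(r+1))^{-1/2}.$$

Take $T_r=\alpha P\otimes\Sigma$, the weights $\xi\otimes\eta$, and as features the first $k$ columns of $U_r=U\otimes o$. The chain is irreducible because $P$ has positive entries, so this is a Markov problem with parameters $\alpha,\rho$. We have $U_r^*U_r=I$ and $\|T_r^*U_r-U_rT'\|\to0$.

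Since $\|T_r\|\le\beta$, induction gives $\|(T_r^*)^jU_r-U_r(T')^j\|\to0$ for each $j$. Summing the series for $A$, which is dominated because $\nu<1$, gives $\|A_r^*U_r-U_rA'\|\to0$. Hence the moments converge. □

*Proof of Theorem 2.2.* Part (a) is Lemma 2.2 with $G=0$ and $V=F$. Part (b) follows from (a) and Lemma 2.4, because $\gamma$ is continuous in $(M,R)$.

For (c), write $P=\delta e\xi'+(1-\delta)P_1$ with $\delta\in(0,1)$ and $P_1$ stochastic, so that $\xi'P_1=\xi'$. The orthogonal complement of $e$ is invariant under $T$ and $T^*$, it contains $S$, and on it $T$ has norm at most $(1-\delta)\alpha$. Restricting to this subspace, we may assume $\|T\|<\beta=\alpha$.

Append a zero row and column as in Lemma 2.2, and let $\hat L$ be the matrix obtained in (a). For $\epsilon\in(0,1)$, put

$$L_\epsilon=(1-\epsilon)\hat L+\epsilon L,\qquad \mathcal D=\operatorname{diag}\big(0,(\hat L-L)(\hat L-L)'\big).$$

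From (8) and the proof of Lemma 2.1,

$$\begin{aligned}\mathcal P(L_\epsilon)&=(1-\epsilon)\mathcal P(\hat L)+\epsilon\mathcal P(L)+\kappa\epsilon(1-\epsilon)\mathcal D\\&\succeq\epsilon(\beta^2-\|T\|^2)E_1(L)E_1(L)'+\kappa\epsilon(1-\epsilon)\mathcal D.\end{aligned}$$

On the other hand, $E_1(L_\epsilon)E_1(L_\epsilon)'\preceq2E_1(L)E_1(L)'+2\mathcal D$. Thus $\mathcal P(L_\epsilon)\succeq c\,E_1(L_\epsilon)E_1(L_\epsilon)'$ for some $c\in(0,\beta^2)$.

Douglas's lemma now gives a matrix of norm at most $\sqrt{\beta^2-c}$ that has the given data and has $L_\epsilon$ in place of $L$. Apply the exact case of Lemma 2.4 to it, and let $\epsilon\to0$. □

### 2.2. Comparison of error bounds

The choice $\tau=0$ requires only $M$. Write $\Gamma_0^2=\sigma(FH(0)F')$. Expanding $JJ'$ gives

$$H(0)=\beta_\lambda^2I-MM'-\frac{\nu\beta_\lambda}{1+\nu}\big(2\beta_\lambda I-M-M'\big). \tag{12}$$

Since $\|M\|\le\beta_\lambda$, the matrix in parentheses is positive semidefinite. Hence $\Gamma\le\Gamma_0$, and $\Gamma_0$ is never worse than (4). It is strictly better whenever $\|M\|<\beta_\lambda$.

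**Example 2.1.** Let $k=1$, $M=M_0=0$, and $R_0=q^2$ with $0<q<\beta$. Put $w=\sqrt{\beta^2-q^2}$. Then

$$H(\tau)=\frac{(1-\lambda)^2\beta^2q^2(1-\tau)}{(\kappa-\tau)(q^2+\tau w^2)}.$$

If $w\ge\lambda\beta^2$, the minimum is at $\tau=1-\lambda\beta^2/w$, and $\Gamma=(1-\lambda)q/(1-\lambda w)$. For $\beta=0.99$, $\lambda=0.9$, and $q=0.1$, the bounds on $\gamma$ are as follows.

| $\beta_\lambda/\sqrt{1-\beta_\lambda^2}$ | Bound (4) | $\Gamma_0$ | $\Gamma$ |
|---|---|---|---|
| 2.17 | 0.908 | 0.218 | 0.088 |

## 3. Related results

Forward simulation can supply more than $M$ and $M_0$, and backward simulation can supply more than $R_0$. We determine how much each of these additions can improve the bound.

### 3.1. Bounds that use further forward moments

Let $C_t=\Phi^*T^t\Phi$. The sequence $(C_t)$ determines $M$ for every admissible value of $\lambda$. For $m\ge1$, we consider the data $(C_1,\dots,C_m,R_0,M)$. The idea is to treat the features at $m$ consecutive times as one enlarged feature vector.

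Put $c_{ij}=\beta^{2i}C_{j-i}$ for $i\le j$, and $c_{ij}=c_{ji}'$ for $i>j$. Define block matrices, with indices $0\le i,j<m$, by

$$\mathbf B_{ij}=c_{ij},\qquad(\mathbf M_0)_{ij}=c_{i,j+1},\qquad \mathbf R_0=\beta^2\mathbf B-\operatorname{diag}(\Delta,0,\dots,0).$$

Define $\mathbf M$ by $\mathbf M_{00}=M$ and the recursions

$$\mathbf M_{i0}=\beta^2\big((1-\lambda)c_{i-1,0}+\lambda\mathbf M_{i-1,0}\big),\qquad \lambda\mathbf M_{i,j+1}=\mathbf M_{ij}-(1-\lambda)c_{i,j+1}. \tag{13}$$

The proof below shows that $\mathbf B\succeq0$. By Gram–Schmidt, choose a matrix $W$ with $\operatorname{rank}\mathbf B$ columns such that $W'\mathbf BW=I$ and the first $k$ columns of $W$ are the first $k$ unit vectors. Let $H_m(\tau)$ be the matrix (5) formed from

$$\tilde M=W'\mathbf MW,\qquad \tilde M_0=W'\mathbf M_0W,\qquad\tilde R_0=W'\mathbf R_0W.$$

With $V=F[I\ \ 0]$, set

$$\Gamma_m^2=\inf_{0\le\tau<\kappa}\sigma\Big(V\big(\tilde M\tilde M'+H_m(\tau)\big)V'-FMM'F'\Big).$$

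**Proposition 3.1.** *The number $\Gamma_m$ is the maximum of $\gamma$ over all problems with the given $(C_1,\dots,C_m,R_0,M)$. In particular, $\Gamma=\Gamma_1\ge\Gamma_2\ge\cdots\ge\gamma$.*

*If $\beta=\alpha/\sqrt\rho$, there is a sequence of Markov problems along which these data converge to the given ones and $\gamma\to\Gamma_m$. There is also a sequence along which $R_0$, $M$, and every $C_t$ converge to the given ones and $\gamma\to\lim_m\Gamma_m$.*

*Proof.* The case $m=1$ is covered by §2, so let $m\ge2$. We use a truncation of the Sz.-Nagy isometric dilation [11]. In orthonormal coordinates, define on $(\Re^n)^m$

$$\tilde T(x_0,\dots,x_{m-1})=\big(Tx_0,\ (\beta^2I-T'T)^{1/2}x_0,\ \beta x_1,\dots,\beta x_{m-2}\big).$$

Then $\tilde T'\tilde T=\beta^2\operatorname{diag}(I,\dots,I,0)$, and $\tilde T'$ agrees with $T'$ on the first factor. Place $\Phi$ in that factor. The moments are unchanged.

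Let $\Phi_j=\tilde T^j\Phi$. It is supported on the factors $0,\dots,j$, so

$$\tilde T'\Phi_j=\beta^2\Phi_{j-1},\qquad1\le j<m. \tag{14}$$

For $\Psi=[\Phi_0\ \cdots\ \Phi_{m-1}]$, relation (14) gives

$$\Psi'\Psi=\mathbf B,\qquad\Psi'\tilde T\Psi=\mathbf M_0,\qquad\Psi'\tilde T\tilde T'\Psi=\mathbf R_0.$$

The identities $\tilde A=\tilde T((1-\lambda)I+\lambda\tilde A)=((1-\lambda)I+\lambda\tilde A)\tilde T$ show that $\Psi'\tilde A\Psi$ satisfies (13), so it equals $\mathbf M$.

Thus $\tilde T$ with the features $\Psi W$ is a problem with data $\tilde M,\tilde M_0,\tilde R_0$. Its matrices $\tilde M$ and $\tilde R$ have leading blocks $M$ and $R$. The matrix inequality in Theorem 2.1, which does not require invertibility, gives $\gamma\le\Gamma_m$.

For attainment, apply Lemma 2.2 to this enlarged problem, with the above $V$ and with $G=V\tilde M\tilde M'V'-FMM'F'\succeq0$. Let $\hat T$ and $\hat\Phi$ be the resulting matrix and features, and put

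$$[\hat\Phi_0\ \cdots\ \hat\Phi_{m-1}]=\hat\Phi\,W'\mathbf B.$$

Since $\Psi=(\Psi W)W'\mathbf B$, this family has the same four bold matrices as $\Psi$. Its block $\hat\Phi_0$ consists of the first $k$ columns of $\hat\Phi$. Hence the problem with matrix $\hat T$ and features $\hat\Phi_0$ has the given $M$ and $R_0$, and has $\gamma=\Gamma_m$.

It remains to check the matrices $C_t$. For $1\le j<m$, the Gram matrix of $\hat T'\hat\Phi_j-\beta^2\hat\Phi_{j-1}$ is determined by the bold matrices, so it vanishes by (14). Also,

$$\hat\Phi_j'(\beta^2I-\hat T\hat T')\hat\Phi_j=(\beta^2\mathbf B-\mathbf R_0)_{jj}=0,$$

which forces $\hat T\hat T'\hat\Phi_j=\beta^2\hat\Phi_j$. Together these give $\hat\Phi_j=\hat T\hat\Phi_{j-1}$. Therefore

$$\hat\Phi_0'\hat T^t\hat\Phi_0=(\mathbf M_0)_{0,t-1}=C_t,\qquad1\le t\le m.$$

The statements about Markov problems follow from Lemma 2.4, with a diagonal choice over $m$ for the last one. □

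However many forward moments are used, a definite gap can remain between the bound and $\gamma$.

**Proposition 3.2.** *Every problem satisfies $\Gamma\le\frac{1+\nu}{1-\nu}\gamma$. Conversely, let $\beta=\alpha$ and $c<(1+\nu)/(1-\nu)$. There are two on-policy problems with $k=1$ that have the same $R_0$ and the same entire sequence $(C_t)$, and whose values of $\gamma$ differ by a factor greater than $c$.*

*Proof.* The second block column of (7) reads

$$L=JL_0+\lambda LT_{22}. \tag{15}$$

Thus $\|L'u-L_0'J'u\|\le\nu\|L'u\|$ for all $u$, and so

$$\frac{JQJ'}{(1+\nu)^2}\preceq LL'\preceq\frac{JQJ'}{(1-\nu)^2}.$$

Apply the left inequality to the given problem, and the right one to the problem of Theorem 2.2(a). This proves the first claim.

For the converse, take $\Phi=(1,0)'$ and

$$T_\pm=\begin{bmatrix}0&q\\0&\pm d\end{bmatrix},\qquad q,d>0,\quad q^2+d^2<\alpha^2.$$

Both problems have $R_0=q^2$ and $C_t=0$ for $t\ge1$, while $\gamma_\pm=(1-\lambda)q/(1\mp\lambda d)$. Lemma 2.4 realizes both exactly by on-policy problems. Take $d$ close to $\alpha$. □

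### 3.2. Bounds that use backward paths of limited length

The gap can be reduced by correlating backward samples with the eligibility trace. For $h\ge1$, put

$$\Psi_h=[\Phi\ \ T^*\Phi\ \cdots\ (T^*)^h\Phi],\qquad B_h=\Psi_h^*\Psi_h,\qquad X_h=\Phi^*A\Psi_h,$$

and let $\Psi_0=\Phi$. In the on-policy case, $B_h$ and $X_h$ are expectations involving a trajectory and backward paths of length $h$ (see §5). They contain $M,M_0,R_0$. Because $T^*\Psi_{h-1}$ consists of the last $h$ blocks of $\Psi_h$, they also determine

$$\Delta_h=\beta^2\Psi_{h-1}^*\Psi_{h-1}-(T^*\Psi_{h-1})^*(T^*\Psi_{h-1}),$$

$$Y_h=\beta^2\Psi_{h-1}^*\big((1-\lambda)\Phi+\lambda A^*\Phi\big)-(T^*\Psi_{h-1})^*A^*\Phi.$$

Define

$$\underline H_h=X_hB_h^\dagger X_h'-MM',\qquad\overline H_h=(Z-Y_h'\Delta_h^\dagger Y_h)/\kappa.$$

**Proposition 3.3.** *Every problem satisfies*

$$\underline H_h\preceq R-MM'\preceq\overline H_h\preceq\frac{\underline H_h}{1-\nu^{2h}}. \tag{16}$$

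*Some problem with the same $B_h,X_h$ has $R-MM'=\overline H_h$. Thus $\sigma(F\overline H_hF')^{1/2}$ is the best bound on $\gamma$ given these data, and it is at most $\gamma/\sqrt{1-\nu^{2h}}$.*

*Proof.* Use orthonormal coordinates, and put $\Omega=\Phi'A$ and

$$E_1=\begin{bmatrix}\Psi_{h-1}'\\(1-\lambda)\Phi'+\lambda\Omega\end{bmatrix},\qquad E_2=\begin{bmatrix}(T'\Psi_{h-1})'\\\Omega\end{bmatrix}.$$

By (7), $E_2=E_1T$. Therefore

$$\beta^2E_1E_1'-E_2E_2'=\begin{bmatrix}\Delta_h&Y_h\\Y_h'&Z-\kappa(\Omega\Omega'-MM')\end{bmatrix}\succeq0. \tag{17}$$

It follows that the range of $Y_h$ lies in that of $\Delta_h$. Taking the Schur complement gives $R-MM'\preceq\overline H_h$.

Now add $k$ coordinates, extend $\Psi_h$ by zeros, and replace $\Omega$ by

$$\hat\Omega=\big[\,\Omega\ \ \ (\overline H_h-R+MM')^{1/2}\,\big].$$

Only the lower right block of (17) changes. It becomes $Y_h'\Delta_h^\dagger Y_h$, so the matrix remains positive semidefinite. Douglas's lemma gives a matrix $\hat T$ of norm at most $\beta$ with $\hat E_1\hat T=\hat E_2$. The upper rows of this equation show that $\hat T$ reproduces $\Psi_h$. The lower rows and (7) show that $\Phi'\hat A=\hat\Omega$. This proves attainment.

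Let $\mathcal K$ be the orthogonal complement of $S$ in the range of $\Psi_h$. For $u\in\Re^k$, regard $f=L'u$ as a vector of $S^\perp$. Then $u'\underline H_hu$ is the squared norm of the projection of $f$ on $\mathcal K$, which gives the first inequality of (16). Iterating (15) gives

$$f=\sum_{j=0}^{h-1}\lambda^j(T_{22}')^jL_0'J'u+\lambda^h(T_{22}')^hf.$$

The $j$th term of the sum is a multiple of $((I-\Pi)T')^{j+1}\Phi J'u$, so it lies in $\mathcal K$. The distance from $f$ to $\mathcal K$ is therefore at most $\nu^h\|f\|$. Hence

$$(1-\nu^{2h})(R-MM')\preceq\underline H_h.$$

Applying this to the attaining problem gives the last inequality of (16). □

By Lemma 2.4, the attaining problem can again be approached by Markov problems. For $\nu=0.9$, the data with $h=1$ already reduce the worst-case factor from $19$ to less than $2.3$.

The factor in (16) cannot be improved by using higher moments or other statistics of the same observations. Call a procedure *$h$-limited* if it is given $\alpha$ and $\lambda$ and sees only feature values, along a stationary trajectory and along backward paths started from states of that trajectory. The backward paths follow $P^*$ and have length at most $h$. There is no limit on their number or on the length of the trajectory.

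**Proposition 3.4.** *Suppose that for every on-policy problem with $k=1$, an $h$-limited procedure returns a number in $[\gamma,c\gamma]$ with probability greater than $1/2$. Then $h\ge1$ and*

$$c\ge\big(1-(\lambda\alpha)^{2h}\big)^{-1/2}.$$

*Proof.* Let $(\omega_t)$ be independent fair signs. For $p\ge h$, consider the chain with state $(\omega_{t-p},\dots,\omega_t)$ and feature $\omega_t$. A backward step deletes the newest sign and inserts a fresh oldest one. After $j\le h$ backward steps from time $t$, the feature is therefore $\omega_{t-j}$. So the observations have the same law for every $p\ge h$.

The function $(P^*)^j\Phi$ equals $\omega_{t-j}$ for $j\le p$, and it vanishes for $j>p$. Hence $M=0$ and

$$\gamma(p)^2=(1-\lambda)^2\alpha^2\,\frac{1-\nu^{2p}}{1-\nu^2}.$$

The intervals $[\gamma(h),c\gamma(h)]$ and $[\gamma(p),c\gamma(p)]$ each have probability greater than $1/2$ under the same law, so they intersect. Thus $\gamma(p)\le c\gamma(h)$. This is impossible if $h=0$ and $p\ge1$. For $h\ge1$, let $p\to\infty$. □

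## 4. Applications

### 4.1. On-policy evaluation with forward simulation only

Many simulators cannot generate predecessors. The bound $\Gamma_0$ of §2.2 is then still available. It remains optimal even when the entire law of the observed features and costs is known. Let $\phi(i)'$ denote row $i$ of $\Phi$.

**Proposition 4.1.** *For every on-policy problem with $I-M$ invertible, there is a sequence of on-policy problems in which the stationary process $(\phi(i_t),g(i_t))$ has exactly the given law and $\gamma\to\Gamma_0$.*

*Proof.* Take as the new state the window $(i_{t-p},\dots,i_t)$, restricted to paths of positive probability, with the feature and cost of $i_t$. This chain is irreducible. The observed process is unchanged, and hence so are $M$ and $H(0)$.

For the new chain, $(P^*)^j\Phi$ is the function $\phi(i_{t-j})'$ when $j\le p$. Thus $P^*$ preserves the norm of every vector in the range of $(P^*)^j\Phi$ for $j<p$. Consequently,

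$$(\alpha^2I-TT^*)(T^*)^j\Phi=0,\qquad j<p.$$

Since $(1-\lambda)I+\lambda A=(1-\lambda)(I-\lambda T)^{-1}$, the lower right block of $\mathcal P(L)$ is

$$\kappa\big(H(0)-R+MM'\big)=(1-\lambda)^2\,\Phi^*(I-\lambda T)^{-1}(\alpha^2I-TT^*)(I-\lambda T^*)^{-1}\Phi.$$

The first $p$ terms of each Neumann series drop out, so the right side is $O(\nu^{2p})$. Let $p\to\infty$. □

It follows that a procedure which sees only features and costs along a trajectory, and which bounds $\gamma$ with probability at least $1-\delta$ on every on-policy problem, must return at least $\Gamma_0$ with probability at least $1-\delta$.

### 4.2. Average cost problems and exploration

Let $\alpha=\rho=1$, and let $S$ be orthogonal to $e$. Yu and Bertsekas [13, §4.1.2] observe that their computable bound on the amplification ratio tends to $\sqrt2$ as $\lambda\to1$, although the true ratio tends to $1$. The bound (4) has the same defect, because $\beta_\lambda=1$ and $M\to0$.

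The new bounds remove this defect. By irreducibility, $(I-\lambda P)^{-1}$ stays bounded on the orthogonal complement of $e$, so $M=O(1-\lambda)$ for each fixed chain. Equation (12) becomes

$$H(0)=\frac{(1-\lambda)I+\lambda(M+M')}{1+\lambda}-MM'.$$

Hence $\sqrt{1+\Gamma_0^2}=1+O(1-\lambda)$. No knowledge of the mixing rate is needed to evaluate this bound.

With exploration, Theorems 2.1 and 2.2(b) apply whenever $\rho>\lambda^2\alpha^2$. This is the range considered in [13, §4.1.1], and it includes problems for which $\Pi A$ is not a contraction.

## 5. Computing the bounds

For a basis that is not orthonormal, let $B=\Phi^*\Phi$ and multiply each $k\times k$ data matrix by $B^{-1/2}$ on both sides. Procedures for estimating $B,M,M_0,R_0$ are described in [13, §5].

The minimization in (6) is quasiconvex on $(0,\kappa)$. Indeed, the proof of Lemma 2.2 shows that $\tau u'Y'(Q+\tau\Delta)^\dagger Yu$ is a minimum of affine functions of $\tau$, and hence is concave. The condition $FH(\tau)F'\preceq\theta I$, multiplied by $\kappa-\tau$, therefore defines an interval. Omitting $\tau=0$ does not change the infimum, since $H(\tau)\preceq Z/(\kappa-\tau)$.

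The pseudoinverse need not be computed accurately, because (9) is valid for every $X$. For fixed $X$ and $\tau>0$, it gives a bound that is continuous in the data wherever $I-M$ is invertible. On the feasible data, $\Gamma$ is the infimum of these bounds, so it is upper semicontinuous.

For the matrices of §3.2, consider a stationary on-policy trajectory and the scaled eligibility trace

$$z=(1-\lambda)\sum_{s\ge1}\lambda^{s-1}\alpha^s\phi(i_{-s}).$$

Then $\mathbb E[z'\mid i_0=i]$ is row $i$ of $A^*\Phi$. Let $(j_s)$ and $(l_s)$ be backward paths from $j_0=l_0=i_0$ that, given $i_0$, are independent of each other and of the trajectory. Conditioning on $i_0$ shows that, for $0\le s,t\le h$,

$$(X_h)_s=\alpha^s\,\mathbb E[z\,\phi(j_s)'],\qquad(B_h)_{st}=\alpha^{s+t}\,\mathbb E[\phi(j_s)\phi(l_t)'].$$

For $h=1$, these expectations involve only the usual trace and single backward transitions, of the kind already needed for $R_0$.

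## 6. Conclusion

Under the norm condition (2), we have determined how far the computable error bounds of Yu and Bertsekas can be improved for TD(λ) with the matrices that they estimate. The best bound is given by a one-dimensional minimization, and Markov chains approach it at every feasible value of the data. In the on-policy case, further forward moments do not reduce the worst-case gap to the tight bound, whereas backward paths reduce it at an exactly known rate.

Our optimality statements are relative to the stated data and allow state spaces of any size. They do not exclude better bounds based on reversibility, a known mixing rate, or the identities of revisited states. We have also worked with exact expectations, and a finite-sample analysis of the new bounds remains to be done.
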